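# Distributed Maximal Matching in Blow-Up Graphs: A Threshold at the Maximum Degree

Claude

*Autonomous unpublished manuscript*

#### Abstract

The blow-up of a graph $G$ with positive integer node weights replaces each node $v$ by $w_v$ micro-nodes and each edge by a complete bipartite graph. Grandoni, Könemann and Panconesi approximate weighted vertex cover through a maximal matching of the blow-up, with a round bound that grows with the weights. We ask whether micro-nodes can instead make maximal matching easier, and how many are needed.

Let $G$ have $n$ nodes and maximum degree $\Delta$, both known to the nodes. If every weight is at least $t$, we find a maximal matching of the blow-up deterministically in $O(\max\{\Delta-t,0\}+\log^2\Delta+\log^* n)$ rounds of the LOCAL model. Conversely, if all weights equal $t<\Delta$ and $n$ is large enough in terms of $\Delta$, then more than $2(\Delta-t)$ rounds are necessary, even on forests and with randomization. The previous bounds on the dependence on $\Delta$ in this regime were $O(\Delta)$ and $\Omega(\Delta/t+\log\Delta/\log\log\Delta)$. The lower bound also holds for maximal $b$-matching with $b=t$, where it is tight up to a constant factor and an additive $O(\log^* n)$.

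Additional Key Words and Phrases: Blow-up, $b$-matching, distributed algorithms, lower bounds, maximal matching

## 1. INTRODUCTION

Let $G=(V,E)$ be a network with $n$ nodes and maximum degree $\Delta\ge2$, in which node $v$ has degree $d_v$ and a positive integer weight $w_v$. The *blow-up* $\widetilde G$ has $w_v$ *micro-nodes* for each $v\in V$. Two micro-nodes are adjacent when the nodes they come from are adjacent. The task studied here is to compute a maximal matching of $\widetilde G$ by communicating along the edges of $G$.

Grandoni, Könemann and Panconesi [2008] showed that such a matching yields a 2-approximate minimum-weight vertex cover of $G$. They compute it in $O(\log n+\log\hat W)$ expected rounds, where $\hat W$ is the average weight. Later vertex cover algorithms need $O(\log n)$ rounds, either with randomization [Koufogiannakis and Young 2011] or for polynomially bounded weights [Ben-Basat et al. 2019]. In this line of work large weights are an obstacle. We ask the opposite question: *how many micro-nodes per node does it take to make maximal matching easier in $\widetilde G$ than in $G$?*

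For unit weights the deterministic complexity is well understood. In terms of $n$ alone, $O(\log n\log^2\log n)$ rounds suffice [Brandt et al. 2027]. We are concerned with algorithms that depend on $n$ only through an additive $O(\log^* n)$. Panconesi and Rizzi [2001] achieve $O(\Delta+\log^* n)$ rounds, and their method works for all weights. Balliu et al. [2021] proved that the linear term is necessary for unit weights.

Less is known when all weights equal $t>1$. The problem is then to find a maximal fractional matching whose values are multiples of $1/t$.

- Brandt and Olivetti [2020] determined the complexity of a relaxation of it. This gives a lower bound of $\Omega(\Delta/t)$ for large $n$; see also Balliu et al. [2024].
- The $\Omega(\log\Delta/\log\log\Delta)$ bound of Kuhn et al. [2016] applies for every $t$. For constant $t$, Balliu et al. [2026] proved a randomized bound of $\Omega(\min\{\log\Delta,\log_\Delta n\})$.
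- Algorithms whose running time is independent of $n$ need $\Omega(\Delta)$ rounds for every $t$ [Göös et al. 2017]. Running in $o(\log^* n)$ rounds requires $t$ to be exponential in $\Delta$ [Dahal and Suomela 2023].

We show that the dependence on $\Delta$ is governed by the difference $\Delta-t$, and not by the ratio $\Delta/t$.

**Theorem 1.1.** *Suppose that $w_v\ge d_v-g$ for all $v$, where $g\ge0$. There is a deterministic LOCAL algorithm which, given $n$, $\Delta$ and $g$, computes a maximal matching of $\widetilde G$ in $O(g+\log^2\Delta+\log^* n)$ rounds.*

A *simple $t$-matching*, usually called a $b$-matching with $b=t$, is a set of edges of $G$ with at most $t$ edges at each node.

**Theorem 1.2.** *Let $1\le t<\Delta$, let $0\le T\le2(\Delta-t)$, and put $N=(3\Delta)^{2T+6}$. Consider properly 2-colored $n$-node forests of maximum degree at most $\Delta$, with all weights equal to $t$.*

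*If $n\ge N$, no deterministic $T$-round algorithm computes a maximal matching of $\widetilde G$ on all these inputs. If $n>2^N$, no randomized $T$-round algorithm does so with failure probability at most $1/n$. Both statements also hold for maximal simple $t$-matchings.*

Thus, for large $n$, maximal matching still needs $\Omega(\Delta)$ rounds with $0.99\Delta$ micro-nodes per node. With $\Delta$ micro-nodes it needs only $O(\log^2\Delta+\log^* n)$. For uniform weights $t\le\Delta-\log^2\Delta$, the two theorems agree up to a constant factor and the $\log^* n$ term. For larger $t$ a gap remains, which is at worst that between $\log\Delta/\log\log\Delta$ and $\log^2\Delta$.

For maximal simple $t$-matchings, the known lower bounds were $\Omega(\Delta/t)$ as above and the randomized bound $\Omega(\min\{\log_{1+t}\Delta,\log_\Delta n\})$ of Balliu et al. [2025]. An easy $O(\Delta-t+\log^* n)$-round algorithm, given in Section 4, shows that Theorem 1.2 has the right dependence on $\Delta$ and $t$ for all $t<\Delta$.

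Multiplying all weights by $\Delta$ does not change the vertex cover problem. Hence Theorem 1.1 also gives a deterministic 2-approximation for weighted vertex cover in $O(\log^2\Delta+\log^* n)$ rounds, for arbitrary positive integer weights.

The idea of the algorithm is to start by matching at least one pair of micro-nodes across every edge, which is possible when $w_v\ge d_v$ for all $v$. These pairs may later be separated. A node can therefore accept more proposals than it has free micro-nodes, and make room by undoing pairs on other edges. It is then completely matched and leaves the computation. So the edges that remain have never lost their initial pairs.

The lower bound is easiest to describe for odd $t$. A node with an even number of matched micro-nodes is not completely matched. If it makes many offers at once, an adversary can accept them in pairs, declining at most one. Each accepted offer uses up a micro-node. Parallel offers therefore dispose of about $t$ edges in the whole execution, rather than $t$ edges per round. For even $t$ we apply this argument to the binary digits in turn.

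Section 2 fixes notation and collects known tools. Section 3 describes the procedure that undoes pairs, and Section 4 derives Theorem 1.1 from it. Section 5 proves Theorem 1.2.

## 2. PRELIMINARIES

We work in the LOCAL model. Rounds are synchronous, messages and local computation are unbounded, and nodes have distinct identifiers of $O(\log n)$ bits. Unlike Grandoni et al. [2008], we assume that $n$ and $\Delta$ are known, and we do not bound the message size. Logarithms are binary.

Following those authors, we represent matchings of $\widetilde G$ implicitly. A *packing* assigns an integer $y_e\ge0$ to each edge so that the *load* $\sum_{e\ni v}y_e$ of each node $v$ is at most $w_v$. The *slack* $s_v$ is $w_v$ minus the load. A node is *tight* if its slack is zero, and *active* otherwise. An edge is *active* if both its endpoints are active. A packing is *maximal* if it has no active edge.

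Counting the matched pairs across each edge turns a matching of $\widetilde G$ into a packing. Conversely, given a packing, each node reserves $y_e$ of its micro-nodes for each incident edge $e$, and the endpoints of $e$ pair them up in one round. Both translations preserve maximality. We therefore require each node to output the values of a maximal packing on its incident edges.

We use two classical coloring results [Linial 1992; Goldberg et al. 1988].

**Lemma 2.1.** *Each of the following can be computed deterministically in $O(\log^* n)$ rounds:*

*(a) a coloring of $G$ with $O(\Delta^4)$ colors in which nodes at distance one or two have different colors;*

*(b) a proper 3-coloring of a subgraph that is oriented with out-degree at most one.*

The next lemma is the method of Panconesi and Rizzi [2001]. Åstrand and Suomela [2010] use it for weighted packings.

**Lemma 2.2.** *Suppose that the active edges of a packing are oriented with out-degree at most $k$. Then the packing can be raised to a maximal one in $O(k+\log^* n)$ rounds.*

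*Proof.* Each node numbers its outgoing edges. Let $F_i$ consist of the edges numbered $i$. Compute 3-colorings of $F_1,\dots,F_k$ in parallel. For a fixed $i$ and a fixed color, the edges of $F_i$ whose head has that color form node-disjoint stars. The center of each star raises its edges one after another, each until an endpoint is tight. This takes $O(1)$ rounds, and we do it for the $3k$ pairs of index and color in turn. ∎

## 3. SATURATING EDGES VIA BACKUPS

In this section every edge $e$ has a positive integer *unit* $\rho_e$, to be chosen in Section 4. A packing is *stocked* if every active edge $e=uv$ satisfies
$$
y_e\ge\rho_e\qquad\text{and}\qquad\max\{w_u,w_v\}\le4\Delta^2\rho_e. \tag{1}
$$

Procedure $\mathcal S$ receives a stocked packing together with:

- a set $S$ of active nodes;
- a set of *arcs*, which are edges with both endpoints in $S$, each given one orientation;
- for each arc $a$ with head $v$, a *backup*, which is an active edge $vu'$ of unit $\rho_a$ with $u'\notin S$. Different arcs have different backups.

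Its purpose is to make an endpoint of every arc tight.

The procedure runs in phases of $O(1)$ rounds, shown in Figure 1. All arcs are initially *open*. An arc $a$ between $u$ and $v$ has a *rate* $\mu_a$, initially $1/(\Delta\max\{w_u,w_v\})$. The *pressure* at a node $v$ is
$$
\pi_v=\sum_{a=uv\text{ open}}\mu_a s_u,
$$
where the sum includes arcs of both directions.

One may think of $\mu_a$ as a fractional value on each edge of $\widetilde G$ between free micro-nodes of $u$ and $v$. Then $\pi_v$ is the total value at one free micro-node of $v$. The doubling rule in Step 4 is a variant of the rule of Ben-Basat et al. [2019]. That rule makes nodes nearly tight. Steps 2 and 3 make them exactly tight.

> 1. Simultaneously for all open arcs $a=uv$, raise $y_a$ by $\lfloor\mu_a s_u s_v\rfloor$.
> 2. Each node takes its slack after Step 1 as a budget. It goes through its open outgoing arcs $a$ and raises $y_a$ by the smaller of $\rho_a$ and the remaining budget.
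> 3. Each node $v$ whose load exceeds $w_v$ lowers the backups of its open incoming arcs by integer amounts, until its load equals $w_v$. No backup is lowered by more than its arc gained in Step 2.
> 4. Close every arc that has a tight endpoint, and recompute the pressures. Double $\mu_a$ for every open arc whose endpoints both have pressure at most $1/2$.

Fig. 1. One phase of Procedure $\mathcal S$.

**Lemma 3.1.** *After each phase, $y$ is a stocked packing and all pressures are at most 1. Tight nodes stay tight. If a node of $S$ is active after a phase, none of its edges was lowered in that phase.*

*Proof.* The initial pressures are at most 1 by the choice of the rates. Assume that the claims hold before a phase.

Step 1 raises the load of $v$ by at most $\pi_vs_v\le s_v$. In Step 2 node $v$ stays within its budget. Hence its excess load is at most the total gained by its incoming arcs in Step 2.

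A node that lowers a backup becomes tight, and all its arcs are closed. So the backups of the open arcs entering $v$ have not been lowered before. By (1), each of them has value at least its unit, which is at least what its arc gained in Step 2. Thus Step 3 can be carried out.

Lowering a backup $vu'$ affects only $v$ and the active node $u'\notin S$. Hence different nodes do not interfere in Step 3, and the result is a packing. The same observation gives the last claim of the lemma. No edge of a previously tight node changes, so the set of active edges can only shrink. Every lowered edge now has a tight endpoint. Therefore the packing is stocked.

Finally, the slacks of the endpoints of the remaining open arcs have not increased. So the recomputed pressures are at most 1. Doubling changes only pressures that are at most $1/2$. ∎

**Lemma 3.2.** *All arcs are closed after $O(\log\Delta)$ phases.*

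*Proof.* Consider a phase, and let $s$ and $\mu$ denote the slacks and rates at its beginning. Let $a=uv$ be any arc that is still open at its end.

The tail of $a$ did not exhaust its budget, since otherwise it would be tight. So $a$ gained the full $\rho_a\ge1$ in Step 2, and more than $\mu_as_us_v$ in the whole phase. No edge at $u$ or $v$ was lowered, and hence
$$
s_u>\rho_a,\qquad s_v>\rho_a,\qquad \mu_a\rho_a<\mu_as_u\le\pi_v\le1. \tag{2}
$$

Suppose that $\mu_a$ is not doubled. Then one endpoint, say $v$, has recomputed pressure greater than $1/2$. Let $a'=xv$ range over the arcs at $v$ that remain open. The slacks of their endpoints have not increased, so $\sum_{a'}\mu_{a'}s_x>1/2$. By the previous paragraph, these arcs together gained more than $s_v/2$. Thus the slack of $v$ has at least halved.

So every phase that $a$ survives either doubles $\mu_a$ or halves one of $s_u,s_v$. Rates never decrease, and these two slacks do not increase while $a$ is open. By (1), initially $\mu_a\rho_a\ge1/(4\Delta^3)$ and $s_u,s_v\le4\Delta^2\rho_a$. By (2), the arc survives only $O(\log\Delta)$ phases. ∎

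## 4. THE MAXIMAL MATCHING ALGORITHM

We first assume that $w_v\ge d_v$ for all $v$, and we ignore isolated nodes. Define
$$
\rho_v=\lfloor w_v/d_v\rfloor\ge1,\qquad\rho_{uv}=\min\{\rho_u,\rho_v\}.
$$
Then
$$
d_v\rho_v\le w_v<2\Delta\rho_v. \tag{3}
$$
Compute the coloring of Lemma 2.1(a), and write each color as a string of $\ell=O(\log\Delta)$ bits.

**Lemma 4.1.** *Given the coloring, a stocked packing can be computed in $O(\log\Delta)$ rounds.*

*Proof.* Start with $y_e=\rho_e$ for all $e$. This is a packing by (3). Say that a neighbor $v$ *dominates* $u$ if $w_u\le\rho_v$.

For each $j\in\{1,\dots,\ell\}$ and $c\in\{0,1\}$ in turn, do the following. Every active node $u$ whose $j$th bit is $c$ looks for an active neighbor $v$ that dominates it and whose $j$th bit is $1-c$. If it finds one, then $u$ *acts*: it raises $y_{uv}$ by $s_u$.

A node cannot act and be chosen in the same step. So a node that acts becomes tight, and its edges do not change again. After $u$ acts we have $y_{uv}\le w_u\le\rho_v$. Consequently, a node $v$ that has not acted has $y_e\le\rho_v$ on all its edges, and its load is at most $w_v$ by (3). Thus $y$ remains a packing, and $y_e\ge\rho_e$ throughout.

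The colors of adjacent nodes differ in some bit. So at the end, neither endpoint of an active edge dominates the other. Let $e=uv$ be active, with $\rho_e=\rho_u$. By (3),
$$
w_u<2\Delta\rho_e,\qquad w_v<2\Delta\rho_v<2\Delta w_u<4\Delta^2\rho_e.
$$
Hence (1) holds. ∎

We now process the bits of the colors from last to first, as in the ruling set algorithm of Awerbuch et al. [1989]. Two distinct active edges $vu$ and $vu'$ are *$j$-twins at $v$* if they have the same unit and the colors of $u$ and $u'$ agree in their first $j$ bits. There are no $\ell$-twins, because $u$ and $u'$ are at distance at most two.

**Lemma 4.2.** *Let $1\le j\le\ell$. A stocked packing without $j$-twins can be turned into a stocked packing without $(j-1)$-twins in $O(\log\Delta)$ rounds.*

*Proof.* By Lemma 3.1, Procedure $\mathcal S$ never creates an active edge, so it never creates twins.

If $vu$ and $vu'$ are $(j-1)$-twins, then $u$ and $u'$ differ in bit $j$. In particular, each edge has at most one $(j-1)$-twin at each endpoint.

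For $c=0$ and then for $c=1$, let $S$ be the set of active nodes whose $j$th bit is $c$. Consider each pair of $(j-1)$-twins $vu,vu'$ at a node $v\in S$. Exactly one of $u,u'$ belongs to $S$, say $u$. Make $uv$ an arc with head $v$ and backup $vu'$. If an edge becomes an arc in both directions, keep only the direction toward the larger identifier.

A backup has a single endpoint in $S$ and a single twin there. So different arcs have different backups, and we may run Procedure $\mathcal S$. By Lemma 3.2, after $O(\log\Delta)$ rounds no arc is an active edge. Hence there are no $(j-1)$-twins at nodes whose $j$th bit is $c$. ∎

*Proof of Theorem 1.1.* Suppose first that $g=0$. Apply Lemma 4.1, and then Lemma 4.2 for $j=\ell,\dots,1$. Including the coloring, this takes $O(\log^2\Delta+\log^* n)$ rounds.

There are now no 0-twins, so the active edges at any node have distinct units. Orient each active edge $e$ away from an endpoint $v$ with $\rho_v=\rho_e$. All edges leaving $v$ have unit $\rho_v$, so the out-degree is at most one. Lemma 2.2 completes the packing in $O(\log^* n)$ rounds.

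For general $g$, each node $v$ sets aside $\max\{d_v-w_v,0\}\le g$ of its edges. In the graph of the remaining edges every degree is at most the corresponding weight. Compute a maximal packing of that graph, and give value 0 to the edges set aside. Only these edges can still be active. Orient each of them away from a node that set it aside, and apply Lemma 2.2 with $k=g$. ∎

The last paragraph also gives a maximal simple $t$-matching in $O(\Delta-t+\log^* n)$ rounds for $t<\Delta$. Set edges aside in the same way and select all the others. Then run the procedure of Lemma 2.2 on the edges set aside, raising no value above 1.

## 5. THE LOWER BOUND

Let all weights equal $t$, where $1\le t<\Delta$. Both problems in Theorem 1.2 produce a packing in which
$$
\text{every edge with }y_e=0\text{ has a tight endpoint.} \tag{4}
$$
We use only this property.

The proof is a round elimination argument [Brandt 2019], written as a game in the manner of Marks [2016] and Brandt et al. [2022]. As in Balliu et al. [2024], the inputs are subgraphs of a fixed graph of high girth. The new ingredients are the nested classes of positions defined below and the amortized count in Lemma 5.2.

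Let $T\le2(\Delta-t)$ and $L=T+1$. For all $d,\gamma\ge3$ there is a $d$-regular graph with girth at least $\gamma$ and at most $d^\gamma$ nodes [Erdős and Sachs 1963]. Taking a bipartite double cover, we obtain a $3\Delta$-regular bipartite graph $H$ of girth at least $2L+3$. It has at most $N=(3\Delta)^{2T+6}$ nodes and at most $N$ edges.

Fix identifiers and a proper 2-coloring of $H$. Our inputs are the subforests of $H$, padded with isolated nodes to size $n$. Each node orders its edges by the identifiers of its neighbors.

There are at most $2^N$ such inputs. If $n>2^N$ and a randomized algorithm fails with probability at most $1/n$, then some choice of the random bits succeeds on all of them (compare Chang et al. [2019]). It therefore suffices to refute a deterministic $T$-round algorithm that produces a packing satisfying (4) on these inputs. Fix such an algorithm.

**Views and positions.** A *view* of radius $r\le L+1$ with *center* $v$ is a subtree of $H$, rooted at $v$ and of depth $r$, in which every node of depth less than $r$ has degree $\Delta$. We write $X[u,r]$ for the ball of radius $r$ around $u$ in a view $X$. A view of radius $L$ determines the output of its center.

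A *position* of radius $r\le L$ is a pair $(X,u)$, where $X$ is a view of radius $r$ and $u$ is a neighbor of its center $v$. We require $u\in X$ if $r\ge1$. For $r=0$ we allow any neighbor in $H$. Positions of radius $L$ are *final*. The *value* of a final position is the number $y_{vu}$ output by $v$.

A *reply* to a non-final position $(X,u)$ of radius $r$ is a position $(Y,v)$, where $Y$ has center $u$ and radius $r+1$, and $Y[v,r]=X$. A reply extends the branch of $X$ through $u$ by two levels. Every non-final position has a reply.

Let $X$ be a view of radius $r\ge1$ with center $v$. For each of the $\Delta$ neighbors $u$ of $v$ in $X$, the *incoming position* from $u$ is $P_u=(X[u,r-1],v)$. If $r\le L$, the *outgoing position* $Q_u=(X,u)$ is a reply to $P_u$.

Replies on different branches can be *glued*. Let $X$ have radius $r\le L-1$, and choose a reply to $(X,u)$ for each neighbor $u$ of the center in $X$. If $r=0$, use any $\Delta$ neighbors in $H$. By the girth of $H$, the extended branches are disjoint. Their union is a view of radius $r+2$ whose incoming positions are the chosen replies.

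**Classes of positions.** Let $h$ be the least integer with $2^h>t$. We define classes $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_h$ and $O_k\subseteq Z_k$, for $0\le k\le h$, by downward induction on the radius.

A final position with value $y$ belongs:

- to $Z_k$ if $2^k$ divides $y$;
- to $O_k$, for $k<h$, if $y\equiv2^k\pmod{2^{k+1}}$;
- to $O_h$ if $y=0$ and the center is not tight.

Every non-final position belongs to $Z_0$. It belongs:

- to $Z_{k+1}$, for $k<h$, if it is in $Z_k$ and has no reply in $O_k$;
- to $O_k$, for $k<h$, if it is in $Z_k$ and has no reply in $Z_{k+1}$;
- to $O_h$ if it is in $Z_h$ and has no reply in $O_h$.

Informally, $Z_{k+1}$ and $O_k$ say that the center's side of the edge can force bit $k$ of the value to be 0 or 1, respectively, as long as both sides stay in $Z_k$. The *level* $\lambda(P)$ of a position is the largest $k$ with $P\in Z_k$.

**Lemma 5.1.** *Let $Q$ be a position.*

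*(a) If $Q$ is a reply to a position in $O_m$, then $Q\notin O_h$ and $\lambda(Q)\le m$.*

*(b) If $Q$ is non-final and $Q\notin O_h$, then $Q$ has a reply in $O_{\lambda(Q)}$.*

*(c) Let $k<h$. If $Q$ is a non-final reply to a position in $Z_{k+1}$ and $\lambda(Q)\ge k$, then $Q$ has a reply in $Z_{k+1}$.*

*Proof.* (a) For $m=h$ this follows from the definition of $O_h$. For $m<h$ we have $Q\notin Z_{m+1}$, and $Z_{m+1}\supseteq Z_h\supseteq O_h$.

(b) Let $k=\lambda(Q)$. If $k<h$, then $Q\in Z_k\setminus Z_{k+1}$. If $k=h$, then $Q\in Z_h\setminus O_h$. In both cases the definitions give a reply in $O_k$.

(c) We have $Q\in Z_k\setminus O_k$, so the definition of $O_k$ gives the reply. ∎

Let $X$ be a view of radius at least one. A neighbor $u$ of its center is *live* if $P_u\in O_m$ for some $m\le h$. It is *charged* if $P_u\in O_m$ for some $m<h$.

A *certificate* for $X$ is a pair $(k,J)$, where $k<h$ and $J$ is a set of neighbors of the center, such that
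$$
P_u\in O_k\ \ (u\in J),\qquad P_u\in Z_{k+1}\ \ (u\notin J),\qquad 2^k|J|\not\equiv t\pmod{2^{k+1}}.
$$
A certificate records a residue for the load of the center that prevents it from being tight.

**Lemma 5.2.** *Let $X$ be a view of radius $r$, where $1\le r\le L+1$.*

*(a) At most $t$ neighbors of the center are charged.*

*(b) If $X$ has a certificate, at most $t-1+\lfloor(L+1-r)/2\rfloor$ neighbors are live.*

*Proof.* Let $v$ be the center. We use downward induction on $r$, with two base cases.

*Case $r=L+1$.* Run the algorithm on the input $X$. The incoming positions are final, and their values are the numbers $y_{uv}$. A charged neighbor has $y_{uv}\ne0$, which gives (a).

Given a certificate $(k,J)$, the load of $v$ is congruent to $2^k|J|$ modulo $2^{k+1}$. So the load is at most $t-1$. By (4), no incoming position lies in $O_h$. Hence all live neighbors have $y_{uv}\ne0$, and (b) follows.

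*Case $r=L$.* Now the outgoing positions are final. If $u$ is charged, then $\lambda(Q_u)<h$ by Lemma 5.1(a), so $y_{vu}\ne0$. This gives (a).

Let $(k,J)$ be a certificate. Every $P_u$ lies in $Z_k$, so no $Q_u$ lies in $O_0\cup\dots\cup O_{k-1}$. Thus $2^k$ divides every $y_{vu}$. Moreover, $Q_u\notin Z_{k+1}$ for $u\in J$, and $Q_u\notin O_k$ for $u\notin J$. So the load is again congruent to $2^k|J|$ modulo $2^{k+1}$, and it is at most $t-1$.

If $u$ is live, then $Q_u\notin O_h$ by Lemma 5.1(a). Since $v$ is not tight, this means that $y_{vu}\ne0$. This gives (b).

*Case $r\le L-1$.* Write $\lambda_u=\lambda(Q_u)$. By Lemma 5.1(a) and (b), if $u$ is live then $Q_u$ has a reply in $O_{\lambda_u}$. If $u$ is charged, then also $\lambda_u<h$.

For (a), choose such a reply for each charged neighbor, and any reply for the others. In the glued view of radius $r+2$ the charged neighbors are still charged. So (a) follows by induction.

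For (b), let $(k,J)$ be a certificate, and put $k'=\min\{k,\min_u\lambda_u\}$. Let $J_0=J$ if $k'=k$, and $J_0=\emptyset$ otherwise. Let
$$
F=\{u\notin J_0:\lambda_u=k'\}.
$$
The following replies are available.

- For $u\in J_0\cup F$, the position $Q_u$ has a reply in $O_{k'}$. Indeed $\lambda_u=k'<h$, using Lemma 5.1(a) when $u\in J_0$, so Lemma 5.1(b) applies.
- For $u\notin J_0$, the position $Q_u$ has a reply in $Z_{k'+1}$. Indeed $P_u\in Z_{k'+1}$: this is part of the certificate if $k'=k$, and follows from $P_u\in Z_k$ if $k'<k$. So Lemma 5.1(c) applies.

We claim that some $F'\subseteq F$ with $|F\setminus F'|\le1$ satisfies
$$
2^{k'}|J_0\cup F'|\not\equiv t\pmod{2^{k'+1}}.
$$
If $F=\emptyset$, then $k'=k$, and this is the condition in the old certificate. Otherwise, the set $F$ and the set $F$ with one element removed give different residues, so one of them works.

Now choose the replies as follows.

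- For $u\in J_0\cup F'$, take a reply in $O_{k'}$.
- For each live $u\notin J_0\cup F$, take a reply in $O_{\lambda_u}$. It lies in $Z_{k'+1}$, because $\lambda_u>k'$.
- For every other $u$, take a reply in $Z_{k'+1}$.

The glued view has radius $r+2$ and certificate $(k',J_0\cup F')$. Every live neighbor in $X$ is live in the glued view, except possibly the one in $F\setminus F'$. By induction, the number of live neighbors in $X$ is at most
$$
t-1+\lfloor(L-1-r)/2\rfloor+1,
$$
which is the bound in (b). ∎

*Proof of Theorem 1.2.* Since $L\le2(\Delta-t)+1$, Lemma 5.2(b) allows at most $\Delta-1$ live neighbors in a view with a certificate. A view whose incoming positions all lie in $O_h$ has $\Delta$ live neighbors. It also has the certificate $(h-1,\emptyset)$, because $0<t<2^h$. Together with Lemma 5.2(a) and $t<\Delta$, this gives two facts about views of radius at least one:

(i) the incoming positions cannot all lie in $O_h$;

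(ii) the neighbors of the center cannot all be charged.

There are $3\Delta|V(H)|$ positions $(\{v\},u)$ of radius zero, and none is final. Each belongs to one of three groups.

1. *Positions in $O_h$.* For a fixed $u$ there are at most $\Delta-1$ of them. Otherwise $\Delta$ of them would be the incoming positions of a view of radius one centered at $u$, contrary to (i).
2. *Positions in $Z_h\setminus O_h$.* By Lemma 5.1(b), each has a reply in $O_h$. For a fixed $v$ there are at most $\Delta-1$ of them, since gluing $\Delta$ such replies would contradict (i).
3. *Positions of level less than $h$.* By Lemma 5.1(b), each has a reply in some $O_m$ with $m<h$. For a fixed $v$ there are at most $\Delta-1$ of them, since gluing $\Delta$ such replies would contradict (ii).

The three groups contain at most $3(\Delta-1)|V(H)|$ positions, a contradiction. ∎
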